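# How Many Support Vectors Is a General Basis Vector Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel SVMs become sparser when their basis vectors may lie outside the training set. We ask how many training vectors are needed to replace one such general basis vector, if squared cutting-plane residuals may grow by a factor of at most $1+\epsilon$ and the training set is arbitrary. For the Laplace kernel, two suffice on the line, the number is $e^{\Theta(1/\epsilon)}$ in the plane, and from dimension three on it is unbounded for small $\epsilon$. More generally, we determine for every Matérn kernel in dimension at least two whether the number is polynomial, exponential, or unbounded. In the last case, one general vector can outperform a constant fraction of the training points. Equivalently, the results say when the screening effect of Gaussian process regression holds uniformly over all designs.

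## 1 Introduction

The Cutting-Plane Subspace Pursuit (CPSP) algorithm of Joachims and Yu [1] trains a kernel SVM by projecting its cutting planes onto the span of a few basis vectors, which may be arbitrary points of the input space. On one of their tasks, 10 such vectors did as well as about 1000 vectors from the training set.

How large can this exchange rate be? For the linear kernel on $\mathbb R^d$ it is at most $d$. For other kernels, the Representer Theorem replaces a general vector by all the training vectors. One might expect that in fixed dimension a bounded number of them would do almost as well.

We show that this is true only in a narrow range. Let $m(\epsilon)$ be the worst-case number of training vectors needed to replace one general vector at a loss of $1+\epsilon$ in squared residual. For the Matérn kernel of smoothness $\nu$ on $\mathbb R^d$, we prove the following.

| | $\nu<\frac12$ | $\nu=\frac12$ (Laplace) | $\frac12<\nu<1$ | $\nu\ge1$ |
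|---|---|---|---|---|
| $d=2$ | $\epsilon^{-\Theta(1)}$ | $e^{\Theta(1/\epsilon)}$ | $\infty$ for small $\epsilon$ | $\infty$ for all $\epsilon$ |
| $d\ge3$ | $\infty$ for small $\epsilon$ | $\infty$ for small $\epsilon$ | $\infty$ for small $\epsilon$ | $\infty$ for all $\epsilon$ |

The finite entries are attained by a simple geometric rule that does not use the labels.

## 2 Related Work

General basis vectors appear in reduced set methods [2], in direct optimization of their positions [3], and in CPSP [1]. These works compare them with training vectors experimentally. Maurey's sampling argument [4] approximates one cutting plane by $m$ training vectors with squared error at most $1/m$. That bound is absolute, and does not compare with what general vectors achieve on the same data.

Our question turns out to be equivalent to asking whether a few observations of a Gaussian process predict a new value almost as well as all of them. The closest earlier work is on this screening effect. Stein studies it for lattices [5] and for fixed configurations that shrink towards the prediction point [6]. Exponential localization is known for kernels of integer Sobolev order [7, 8], with constants that depend on how evenly the points are spread. We assume nothing about the points. We know of no earlier classification in this setting.

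The dividing line in our table is Sobolev order $3/2$. This is also the order at which $f\mapsto|f|$ stops being bounded [9], and our upper bound can be read as a quantitative case of spectral synthesis [10]. The example in Theorem 3 is a discrete version of the effect by which an oscillating boundary imposes an extra boundary condition [11].

The main new tool is an inequality of Stroock–Varopoulos type [12] for orders between $1$ and $3/2$, where the energy is no longer Markovian. Its proof combines the Caffarelli–Silvestre extension [13] with the idea of an almost analytic extension [14]. We also use hole filling [15] and the factorization behind Vecchia's approximation [16].

## 3 Exchanging Basis Vectors

Let $K(x,x')=\langle\phi(x),\phi(x')\rangle$ be strictly positive definite. For a finite set $T$, let $V_T=\operatorname{span}\phi(T)$, with orthogonal projection $P_T$. Let $X$ be the set of training inputs. Every cutting plane

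$$\bar\Psi=\frac1{2n}\sum_{i=1}^n(y_i-\hat y_i)\phi(x_i)$$

lies in $V_X$. The error bound for CPSP [1, Theorem 2] depends on the basis $B$ through the residuals $\operatorname{dist}(\bar\Psi,V_B)$. We say that $S\subseteq X$ *replaces $B$ with distortion $D\ge1$* if

$$\operatorname{dist}(\Psi,V_S)^2\le D\operatorname{dist}(\Psi,V_B)^2\qquad\text{for all }\Psi\in V_X.\tag{1}$$

Let $m(k,\epsilon)$ be the least $m$ such that, for every finite $X$, every $B$ of size $k$ has a replacement of size at most $m$ with distortion $1+\epsilon$. Write $m(\epsilon)=m(1,\epsilon)$.

### 3.1 Reduction to One Prediction Variance

**Lemma 1.** *Condition (1) holds if and only if $\operatorname{dist}(u,V_S)^2\le D\operatorname{dist}(u,V_X)^2$ for all $u\in V_B$.*

*Proof.* Put $\sigma=\operatorname{dist}(u,V_X)$ and $z=P_Xu-P_Su$. The second condition says $\|z\|^2\le(D-1)\sigma^2$. If it holds, Cauchy–Schwarz gives

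$$\|\Psi-P_Su\|\le\|\Psi-P_Xu\|+\sqrt{D-1}\,\sigma\le\sqrt D\,\|\Psi-u\|.$$

Conversely, if $z\ne0$, take $\Psi=P_Xu+tz$ with $t=\sigma^2/\|z\|^2$. Then

$$\operatorname{dist}(\Psi,V_S)^2=(1+t)^2\|z\|^2,\qquad\|\Psi-u\|^2=t(1+t)\|z\|^2.\tag{2}$$

So (1) gives $1+t\le Dt$, as required. □

For $B=\{b\}$ the condition is $\sigma_S^2\le D\sigma_X^2$, where $\sigma_T=\sigma_T(b)=\operatorname{dist}(\phi(b),V_T)$. Here $\sigma_T^2$ is the Gaussian process variance at $b$ given observations on $T$.

**Lemma 2.** *For $\epsilon\le1$, $m(k,\epsilon)\le k\,m(\epsilon/2k)$.*

*Proof.* Put $B\cap X$ into $S$, and list the other points of $B$ as $b_1,b_2,\dots$. Replace $b_i$ with distortion $1+\epsilon/2k$ inside the set $X\cup\{b_1,\dots,b_{i-1}\}$, and add the chosen points of $X$ to $S$.

Let $G_T$ be the Gram matrix of the vectors $(I-P_T)\phi(b_i)$. Gram–Schmidt gives $\det G_T=\prod_i\sigma^2_{T\cup\{b_1,\dots,b_{i-1}\}}(b_i)$. Hence $\det G_S\le(1+\epsilon)\det G_X$. Since $G_S\succeq G_X\succ0$, it follows that $G_S\preceq(1+\epsilon)G_X$. Now apply Lemma 1. □

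### 3.2 Kernels

The Matérn kernel, normalized by $K(x,x)=1$, has spectral density $p(\xi)\propto(1+|\xi|^2)^{-s}$ with $s=\nu+d/2$. Its RKHS is $H^s(\mathbb R^d)$, with $\|f\|^2\propto\int(1+|\xi|^2)^s|\hat f|^2$. Away from the diagonal it is smooth, with negative radial derivative. The bandwidth is irrelevant because $X$ is arbitrary. We write $\lesssim$ for inequality up to constants depending on $\nu$, $d$ and fixed auxiliary functions.

Fix a smooth bump $\beta$ supported in $\{|x|<1/2\}$ with $\beta(0)=1$. If $T$ is $\ell$-separated and $\ell\le1$, then $f=\sum_{x\in T}c_x\beta((\cdot-x)/\ell)$ takes the values $c_x$ on $T$. Interpolating between integer Sobolev norms gives

$$\|f\|^2\lesssim\ell^{-2\nu}\sum_xc_x^2.\tag{3}$$

Three cases follow from familiar facts.

- For the Laplace kernel on the line, the Markov property shows that the nearest training points on either side of $b$ have distortion 1.
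- For $\nu<1$, the nearest neighbor $x_0$ has bounded distortion. With $h=\min(1,|b-x_0|)$, we have $\sigma_{\{x_0\}}^2\lesssim h^{2\nu}$, and a bump at $b$ gives $\sigma_X^2\gtrsim h^{2\nu}$.
- For the Gaussian kernel, all training points can be needed. Take $b=0$ and $X=\{te_1,\dots,nte_1\}$. A finite difference gives $\sigma_X=O(t^n)$. The function $K(0,x)\prod_{x'\in S}(x_1-x_1')$ gives $\sigma_S=\Omega(t^{|S|})$. So every proper subset has unbounded distortion as $t\to0$.

## 4 Replacing a Basis Vector by a Net

In this section and the next, $d=2$ and $0<\nu\le\frac12$, so $s=1+\nu$. We may assume that $X$ is nonempty and $b\notin X$.

> **Algorithm 1** Net Replacement
>
> 1. Input: $X$, $b$, radius $R\ge1$, resolution $r\le1$
> 2. $x_0\leftarrow$ a point of $X$ nearest to $b$; $\ h\leftarrow\min(1,|x_0-b|)$; $\ S\leftarrow\{x_0\}$
> 3. **for** $x\in X$ with $|x-b|\le Rh$: **if** $\operatorname{dist}(x,S)\ge rh$ **then** add $x$ to $S$
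> 4. return $S$

The output has size $O(R^2/r^2)$. To analyze it, move $b$ to the origin and dilate by $1/h$. Up to a factor that does not affect distortion, the norm becomes

$$\|f\|^2=\int(h^2+|\xi|^2)^s|\hat f|^2.$$

All constants below are independent of $h$ and $X$. Now $X$ avoids the open unit disc, and either $h=1$ or $|x_0|=1$. Cauchy–Schwarz in frequency gives

$$|f(x)-f(x')|\lesssim|x-x'|^\nu\|f\|,\qquad\sup|f|\lesssim h^{-\nu}\|f\|.\tag{4}$$

For $x_0\in T\subseteq X$, let $L_T$ be the function of least norm with $L_T(0)=1$ and $L_T|_T=0$. It is orthogonal to every function vanishing on $T\cup\{0\}$, and $\|L_T\|=1/\sigma_T$. By (4) and comparison with $\beta$, we have $1\lesssim\|L_T\|\lesssim1$. It therefore suffices to make $\|L_X\|^2-\|L_S\|^2$ small.

We do this by modifying $L_S$ so that it vanishes on all of $X$. Distant points are handled by cutting off in space. At nearby points $L_S$ is already small, and we cut off its small values.

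### 4.1 Cutting Off in Space

**Lemma 3.** *There is $\theta\in(0,1)$, depending only on $\nu$, with the following property. For each $j\ge0$, some function $L^j$ agrees with $L_T$ on $T\cup\{0\}$, vanishes for $|x|\ge2^j$, and satisfies $\|L^j-L_T\|\lesssim2^{-\theta j}$.*

*Proof.* Let $N$ be the space of functions vanishing on $T\cup\{0\}$. Let $N_j\subset N$ consist of those that also vanish for $|x|\ge2^j$. Then $L_T$ is the component of $\beta$ orthogonal to $N$. Let $L^j$ be the component of $\beta$ orthogonal to $N_j$. With $e_j=\|L^j-L_T\|^2$, we have $e_0\lesssim1$ and $\|L^{j+1}-L^j\|^2=e_j-e_{j+1}$.

Fix $j$ and put $w=L^j-L_T\in N$. Let $\chi$ be smooth, supported in the unit disc, and equal to 1 for $|x|\le1/2$. Put $w'=(1-\chi(2^{-j}\cdot))w$. Since $w-w'\in N_j$,

$$e_j=\langle L^j,w\rangle=\langle L^j,w'\rangle.$$

We first show $\|w'\|\lesssim\|w\|$. The norm is equivalent to $h^s\|w\|_{L^2}+\|w\|_{\dot H^s}$, and the first term causes no difficulty. For the second, rescale to $j=0$ and split $w$ at frequency 1. The high part has $H^s$ norm $\lesssim\|w\|_{\dot H^s}$. The first two derivatives of the low part satisfy this bound pointwise, since $\nu<1$. So does its value at the origin, since $w(0)=0$. Multiplying each part by $\chi$ proves the claim.

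Next, if $f$ vanishes for $|x|\ge2^i$ and $i\le j$, then

$$|\langle f,w'\rangle|\lesssim4^{i-j}\|f\|\,\|w\|.$$

For $i\ge j-1$ this is Cauchy–Schwarz. Otherwise the supports are separated. Off the origin, the convolution kernel of $(h^2-\Delta)^s$ is $O(|x|^{-2-2s})$, uniformly in $h$. By (4), $\|f\|_{L^1}\lesssim2^{i(2+\nu)}\|f\|$ and $|w'(x)|\lesssim|x|^\nu\|w\|$. Integrating over $|x|\ge2^{j-1}$ gives the factor $2^{(2+\nu)(i-j)}$.

Apply this estimate to the terms of $L^j=L^0+\sum_{i<j}(L^{i+1}-L^i)$ and use Cauchy–Schwarz. We obtain

$$e_j\le CU_j,\qquad U_j=4^{-j}+\sum_{i<j}4^{i-j}(e_i-e_{i+1}).$$

Therefore

$$e_j+U_j=e_{j+1}+4U_{j+1}\ge\Big(1+\frac3{C+1}\Big)(e_{j+1}+U_{j+1}),$$

and $e_j$ decays geometrically. □

### 4.2 An Inequality for Compositions

We first work on a line. Put $\alpha=1-2\nu$. For $F\in C_c^\infty(\mathbb R)$, let $u(\cdot,y)$ be the convolution of $F$ with the probability density proportional to $y^{2\nu}(x^2+y^2)^{-1/2-\nu}$. Put $g=u_x$. We use the following facts from [13].

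- The function $u$ solves $u_{xx}+u_{yy}+\alpha u_y/y=0$ for $y>0$.
- Let $[\cdot,\cdot]$ be the suitably normalized inner product of $\dot H^s(\mathbb R)$. If $v$ has finite weighted energy and trace $\tilde F'$, then

$$\iint y^\alpha\nabla g\cdot\nabla v=[F,\tilde F],\qquad\iint y^\alpha|\nabla v|^2\ge[\tilde F,\tilde F].\tag{5}$$

Define the planar map

$$Z=\Big(u-\frac y{2\nu}u_y,\ yg\Big).$$

Its boundary value is $(F,0)$. The equation for $u$ gives

$$DZ=gI+y\begin{pmatrix}-g_y/2\nu&g_x/2\nu\\g_x&g_y\end{pmatrix},\qquad|Z|\ge y|g|.\tag{6}$$

Thus $Z$ is conformal up to an error controlled by $y|\nabla g|$. Put $q=g^2/|Z|$, with $q=0$ where $Z=0$. For functions of a radius $\rho$, a dot denotes $\rho\,d/d\rho$.

**Lemma 4.** *Let $\Theta$ be nonincreasing, with $\Theta(|\zeta|)$ smooth on $\mathbb R^2$. Put $\kappa=-\dot\Theta$ and $\Phi(t)=\int_0^t\Theta(|\tau|)\,d\tau$. Then*

$$[F,\Phi(F)]\ge\iint y^\alpha\Big\{\big(\Theta-C(\kappa+|\dot\kappa|)\big)|\nabla g|^2+\tfrac14\big(\alpha\kappa+2\dot\kappa-|\dot\kappa|\big)q^2\Big\},$$

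*where the radial functions are evaluated at $|Z|$ and $C$ depends only on $\nu$.*

*Proof.* Taking $v=\Theta(|Z|)g$ in (5) gives

$$[F,\Phi(F)]=\iint y^\alpha\Big\{\Theta|\nabla g|^2+g\nabla g\cdot(DZ)^TY(Z)\Big\},$$

where $Y(\zeta)=-\kappa\zeta/|\zeta|^2$ is the gradient of $\Theta(|\zeta|)$.

Let $Q=\operatorname{adj}(DZ)\,Y(Z)$. By (6), both $Q$ and $(DZ)^TY(Z)$ equal $gY(Z)+O(\kappa y|\nabla g|/|Z|)$. Since $y|g|\le|Z|$, substituting $Q$ changes the expression in braces by $O(\kappa|\nabla g|^2)$.

Integration by parts gives

$$\iint y^\alpha g\nabla g\cdot Q=-\frac12\iint y^\alpha g^2\Big(\operatorname{div}Q+\frac\alpha yQ_2\Big).$$

There is no boundary term, since $Q_2\to0$ as $y\to0$, $Q$ is bounded, and $g=O((x^2+y^2)^{-1})$ at infinity. The Piola identity gives $\operatorname{div}Q=-\dot\kappa\det(DZ)/|Z|^2$. By (6), therefore,

$$-g^2\operatorname{div}Q=\dot\kappa\big(q^2+O(q|\nabla g|+|\nabla g|^2)\big),\qquad-g^2Q_2/y=\kappa\big(q^2+O(q|\nabla g|)\big).$$

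Young's inequality bounds the total error by $\frac14(\alpha\kappa+|\dot\kappa|)q^2+C(\kappa+|\dot\kappa|)|\nabla g|^2$. □

### 4.3 Cutting Off Small Values

**Lemma 5.** *Let $0<\delta\le1/4$. There is a smooth $A$ with $A(t)=t$ for $|t|\le\delta$ and $0\le A(1)\le\sqrt\delta$ such that*

$$\|A(L_T)\|^2\lesssim\begin{cases}\delta^\eta&\nu<\frac12,\\1/\log(1/\delta)&\nu=\frac12,\end{cases}$$

*where $\eta>0$ depends only on $\nu$.*

*Proof.* For every smooth $\Phi$ with $\Phi(0)=0$, the function $\Phi(L_T)-\Phi(1)L_T$ vanishes on $T\cup\{0\}$. Hence

$$\langle L_T,\Phi(L_T)\rangle=\Phi(1)\|L_T\|^2.\tag{7}$$

We will bound $\|A(f)\|^2$ in terms of $\langle f,\Phi(f)\rangle$ for a $\Phi$ with small $\Phi(1)$.

It suffices to do so for mollified versions $f$ of the functions $L^j$ that converge to $L_T$. Indeed, composition with a smooth function fixing 0 is bounded on bounded subsets of $H^s$, so $A(f)$ and $\Phi(f)$ converge weakly. We may assume $|f(0)|\le2$. By Lemma 3, $f$ is a finite sum of smooth functions

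$$f=\sum_if_i,\qquad\operatorname{supp}f_i\subseteq\{|x|\le2^{i+1}\},\qquad\|f_i\|\lesssim2^{-\theta i}.\tag{8}$$

*Splitting the norm.* Write

$$(h^2+|\xi|^2)^s=|\xi|^{2s}+s\int_0^{h^2}(\tau+|\xi|^2)^\nu\,d\tau.$$

The first term is a multiple of $\int_{|\omega|=1}|\xi\cdot\omega|^{2s}d\omega$. Its bilinear form is therefore an integral of $[\cdot,\cdot]$ over all lines in the plane. By subordination to the heat kernel, the second term gives a form

$$E(f,f')=c\,h^{2s}\!\int ff'+\iint(f(x)-f(z))(f'(x)-f'(z))\,\mu(x-z)\,dx\,dz$$

with $\mu\ge0$. Cauchy–Schwarz gives $(A(t)-A(t'))^2\le(t-t')\int_{t'}^tA'^2$. So if $\Phi'\ge cA'^2-\lambda$ on the range of $f$, then

$$E(f,\Phi(f))\ge cE(A(f),A(f))-\lambda E(f,f).\tag{9}$$

We take $A(t)=\int_0^t\vartheta(|\tau|)\,d\tau$, where $\vartheta$ is smooth, $0\le\vartheta\le1$, and $\vartheta=1$ on $[0,\delta]$. Let $F$ be the restriction of $f$ to a line. Taking $v=\vartheta(|Z|)g$ in (5) and using (6) gives

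$$[A(F),A(F)]\lesssim\iint y^\alpha\big\{(\vartheta^2+\dot\vartheta^2)|\nabla g|^2+\dot\vartheta^2q^2\big\}.\tag{10}$$

*The case $\nu<\frac12$.* Let $\vartheta$ vanish beyond $2\delta$, with $|\dot\vartheta|\lesssim1$. Take $\Theta=(1+\rho^2/\delta^2)^{-\eta/2}$. Then

$$\kappa=\eta\Theta\frac{\rho^2}{\delta^2+\rho^2},\qquad-\eta\kappa\le\dot\kappa\le2\kappa.$$

For a small fixed $\eta\le\alpha/6$, the braces in Lemma 4 are at least $\frac12\Theta|\nabla g|^2+\frac18\alpha\kappa q^2$. Up to a constant, this dominates the braces in (10). Also, (9) applies with $\lambda=0$. Thus $\|A(f)\|^2\lesssim\langle f,\Phi(f)\rangle$. Since $\Phi(1)\lesssim\delta^\eta$, (7) completes this case.

*The case $\nu=\frac12$.* Now $\alpha=0$. Put $J=\log(1/\delta)$, and let $\vartheta$ vanish beyond $\sqrt\delta$, with $|\dot\vartheta|\lesssim1/J$. Define

$$\kappa(\rho)=\int_0^\rho\dot\vartheta(t)^2\,\frac{dt}t,\qquad\Theta(\rho)=\int_\rho^1\kappa(t)\,\frac{dt}t.$$

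For $\rho\ge\sqrt\delta$, $\kappa$ equals a constant $\kappa_\infty\lesssim1/J$, and Cauchy–Schwarz gives $\kappa_\infty\ge2/J$. Hence

$$\Theta\ge\vartheta^2-\kappa_\infty\log_+\rho,\qquad\dot\kappa=\dot\vartheta^2,\qquad\Phi(1)\le\kappa_\infty.$$

Lemma 4, (9) and (10) now give

$$c\|A(f)\|^2\le\langle f,\Phi(f)\rangle+\frac CJ\bigg(\int_{\text{lines}}\iint\log(2+|Z|)\,|\nabla g|^2+\log_+(\sup|f|)\,E(f,f)\bigg).\tag{11}$$

By (7), it remains to show that both terms in parentheses are bounded.

For the first term, consider a line at distance $t$ from the origin, with $x=0$ at its closest point. The map $Z$ is obtained from $F$ by convolution with kernels bounded by a multiple of the Poisson kernel. So (4) gives $|Z|\lesssim(1+t+|x|+y)^{1/2}$. We may thus replace the weight by $\log(2+t+|x|+y)$, which makes the term a squared seminorm of $f$.

Evaluate this seminorm on a function supported in a disc of radius $M\ge2$ about the origin. Only lines with $t\le M$ contribute. For $|(x,y)|\le2M$, the weight is $O(\log M)$. Elsewhere,

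$$|\nabla g|\lesssim\frac{\|F'\|_{L^1}}{x^2+y^2}\lesssim\frac{M\,[F,F]^{1/2}}{x^2+y^2},$$

by the fractional Poincaré inequality. The squared seminorm is therefore at most $C\log M$ times the squared norm. By (8), the seminorm of $f$ is $\lesssim\sum_i\sqrt{i+1}\,2^{-\theta i}\lesssim1$.

For the second term, the symbol of $E$ is $O(h^2(h^2+|\xi|^2)^{1/2})$. Hölder's inequality and (4) give

$$E(f_i,f_i)\lesssim h^2\|f_i\|_{L^2}^{4/3}\|f_i\|^{2/3}\lesssim(2^ih)^2\|f_i\|^2.$$

Also $E(f_i,f_i)\le\|f_i\|^2$. Hence $E(f,f)^{1/2}\lesssim\sum_i2^{-\theta i}\min(1,2^ih)\lesssim h^\theta$. Since $\sup|f|\lesssim h^{-1/2}$, the second term is bounded too. □

## 5 Theoretical Analysis

The two cutoffs together bound the distortion of Algorithm 1.

**Theorem 1.** *Let $d=2$ and $0<\epsilon\le1/2$. For a constant $C$ depending only on $\nu$,*

$$m(\epsilon)\le\epsilon^{-C}\quad\text{if }\nu<\tfrac12,\qquad m(\epsilon)\le e^{C/\epsilon}\quad\text{if }\nu=\tfrac12.$$

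*Algorithm 1 attains these bounds on every training set.*

*Proof.* Let $R=2^j$ and $X'=\{x_0\}\cup\{x\in X:|x|\le R\}$. Apply Lemma 3 with $T=X'$. The function $L^j$ vanishes on all of $X$, and $L^j-L_{X'}$ is orthogonal to $L_{X'}$. Therefore

$$\|L_X\|^2-\|L_{X'}\|^2\lesssim R^{-2\theta}.$$

Every point of $X'$ is within $r$ of $S$. By (4), $|L_S|\le\delta:=C_1r^\nu$ on $X'$. Take $A$ from Lemma 5 and put $w=A(L_S)-A(1)\beta$. Then $w$ equals $L_S$ on $X'$ and vanishes on $S\cup\{0\}$. Hence

$$\|L_{X'}\|^2\le\|L_S-w\|^2=\|L_S\|^2+\|w\|^2.$$

By Lemma 5, $\|w\|^2\lesssim\delta^\eta$ for $\nu<\frac12$, and $\|w\|^2\lesssim1/\log(1/\delta)$ for $\nu=\frac12$.

For a large constant $C_2$, choose $R$ of order $\epsilon^{-C_2}$. Choose $r=\epsilon^{C_2}$ in the first case and $r=e^{-C_2/\epsilon}$ in the second. Since $\|L_S\|\gtrsim1$, we obtain $\sigma_S^2\le(1+\epsilon)\sigma_X^2$. Finally, $|S|=O(R^2/r^2)$. □

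By Lemma 2, any $k$ general vectors can be replaced by $(k/\epsilon)^{O(1)}$ training vectors when $\nu<\frac12$, and by $e^{O(k/\epsilon)}$ when $\nu=\frac12$.

## 6 Worst-Case Training Sets

We return to the original norm and allow any $d\ge2$. The hard training sets lie close to the hyperplane $x_d=0$. Together their points measure the derivative across it, while a small subset measures almost none of it.

For $\psi\in C_c^\infty(\mathbb R^{d-1})$, define

$$\Lambda_t(\psi)=\int\psi(z)\phi(z,t)\,dz,\qquad\Lambda'_a(\psi)=\frac{\Lambda_a(\psi)-\Lambda_{-a}(\psi)}{2a}.$$

Writing $\xi=(\xi',\xi_d)$, we have

$$\|\Lambda'_a(\psi)\|^2=\int|\hat\psi(\xi')|^2\,\frac{\sin^2(a\xi_d)}{a^2}\,p(\xi)\,d\xi.\tag{12}$$

As $a\to0$, this is $O(a^{2s-3})$ for $s<3/2$ and $O(\log(1/a))$ for $s=3/2$. For $s>3/2$, dominated convergence shows that $\Lambda'_a(\psi)$ has a limit $\Lambda'_0(\psi)$ in the RKHS.

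**Lemma 6.** *For $\ell\le1$, every translate $\Gamma$ of $\ell\mathbb Z^{d-1}$, and every $t$,*

$$\Big\|\Lambda_t(\psi)-\ell^{d-1}\sum_{z\in\Gamma}\psi(z)\phi(z,t)\Big\|\lesssim\ell^{s-1/2}.$$

*Proof.* By Poisson summation, the Fourier transform of the difference of the two measures has modulus at most $\sum_{j\ne0}|\hat\psi(\xi'+2\pi j/\ell)|$. This sum is uniformly bounded, so its square is at most a constant times itself. Integrating $p$ over $\xi_d$ gives a multiple of $(1+|\xi'|^2)^{1/2-s}$. Since $\hat\psi$ decays rapidly, the squared norm is $\lesssim\sum_{j\ne0}|j/\ell|^{1-2s}$. The sum converges because $2s-1>d-1$. □

**Is the Exponential Cost in the Plane Necessary?** Two rows of points show that it is. They also show that the polynomial exponent must diverge as $\nu$ approaches $\frac12$.

**Theorem 2.** *Let $d=2$. There is $c>0$, depending only on $\nu$, such that for all small $\epsilon$,*

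$$m(\epsilon)\ge c\,\epsilon^{-1/(1-2\nu)}\quad\text{if }\nu<\tfrac12,\qquad m(\epsilon)\ge e^{c/\epsilon}\quad\text{if }\nu=\tfrac12.$$

*Proof.* Take $b=(0,1)$ and $X=(\ell\mathbb Z\cap[-1,1])\times\{-\ell,\ell\}$. Let $o=(\phi(b)-\phi(-b))/2$ be the odd part of $\phi(b)$ under reflection in the horizontal axis. Put $\gamma=\ell^{1-2\nu}$ if $\nu<\frac12$, and $\gamma=1/\log(1/\ell)$ if $\nu=\frac12$.

Fix a nonzero $\psi\ge0$ supported in $[-1,1]$, and let

$$v=\frac12\sum_{z\in\ell\mathbb Z}\psi(z)\big(\phi(z,\ell)-\phi(z,-\ell)\big)\in V_X.$$

Lemma 6 and (12) give $\|v\|^2\lesssim1/\gamma$. As $\ell\to0$, $\langle o,v\rangle$ tends to $\int\psi(z)\,\partial_2o(z,0)\,dz>0$. Hence $\|P_Xo\|^2\ge c_1\gamma$ for small $\ell$.

Given $S\subseteq X$, let $S'$ be its union with its mirror image. Since $|o|\lesssim\ell$ on $X$, (3) gives $\|P_{S'}o\|^2\lesssim|S|\ell^{2-2\nu}$. Both $P_X$ and $P_{S'}$ commute with the reflection, so

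$$\sigma_S^2-\sigma_X^2\ge\|(P_X-P_{S'})\phi(b)\|^2\ge\|(P_X-P_{S'})o\|^2\ge c_1\gamma-C|S|\ell^{2-2\nu}.$$

Choose $\ell$ with $c_1\gamma=2\epsilon$. Since $\sigma_X\le1$, distortion $1+\epsilon$ forces $|S|\gtrsim\epsilon\,\ell^{2\nu-2}$. This gives both bounds. □

**What Happens for Smoother Kernels or in Higher Dimension?** All remaining entries of the table have $s>3/2$. Here a single cutting plane defeats every small subset, even one chosen with knowledge of that plane.

**Theorem 3.** *Let $d\ge2$ and $s>3/2$. There are $D>1$, $c>0$, a point $b$, and arbitrarily large sets $X$, each with a vector $\Psi\in V_X$, such that*

$$\operatorname{dist}(\Psi,V_S)^2>D\operatorname{dist}(\Psi,V_{\{b\}})^2\qquad\text{for all }S\subseteq X\text{ with }|S|\le c|X|.$$

*The vector $\Psi$ can be the first cutting plane of a training sample whose distinct inputs form $X$. If $\nu\ge1$, then $D$ can be prescribed arbitrarily, with $b$ and $c$ depending on it.*

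*Proof.* Take $b=he_d$ with $h>0$. Let $W_0$ be the closed span of all $\Lambda_0(\psi)$. Let $W_1$ be the closed span of these and all $\Lambda_0'(\psi)$. Put $\tau_i=\operatorname{dist}(\phi(b),W_i)$.

A bump at $b$ shows that $\tau_1>0$. Under reflection in $x_d=0$, the elements of $W_0$ are even and $\Lambda'_0(\psi)$ is odd. Also $\langle\phi(b),\Lambda'_0(\psi)\rangle>0$ for nonzero $\psi\ge0$. Thus $\tau_1<\tau_0$. Fix $D$ with $1<D<\tau_0^2/\tau_1^2$. The computation (2), applied to $W_0\subset W_1$, gives $\Psi^*\in W_1$ with

$$\operatorname{dist}(\Psi^*,W_0)^2>D\,\|\Psi^*-\phi(b)\|^2.\tag{13}$$

*The full set approximates $\Psi^*$.* Let $\eta>0$ be small. Choose $\psi_0,\psi_1$, supported in a cube $Q$, so that $\Lambda_0(\psi_0)+\Lambda_0'(\psi_1)$ is within $\eta/2$ of $\Psi^*$. Put $a=M\ell^{s-1/2}$ and take two staggered layers,

$$X=\Big((\ell\mathbb Z^{d-1}\cap Q)\times\{a\}\Big)\cup\Big(\big((\ell\mathbb Z^{d-1}+\tfrac\ell2e_1)\cap Q\big)\times\{-a\}\Big).$$

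This set is $\ell/2$-separated and has $\Theta(\ell^{1-d})$ points. By Lemma 6, $\Lambda_a(\psi_0)+\Lambda'_a(\psi_1)$ is within $O(\ell^{s-1/2}+1/M)$ of $V_X$. Fix $M$ large. For all small $\ell$, some $\Psi\in V_X$ then satisfies $\|\Psi-\Psi^*\|<\eta$.

*Small subsets do not.* The space $W_0^\perp$ consists of the functions vanishing on $x_d=0$. Choose a unit vector $f$ in it with $\langle f,\Psi^*\rangle>\operatorname{dist}(\Psi^*,W_0)-\eta/2$. Convolution along the hyperplane preserves this space, so we may assume that $\xi'$ is bounded on the support of $\hat f$. Since $s>3/2$, Cauchy–Schwarz shows that $\partial_df$ is bounded. Hence $f=O(a)$ on $X$.

By (3), for any $S\subseteq X$ there is $f'$ vanishing on $S$ with

$$\|f-f'\|^2=O(|S|a^2\ell^{-2\nu})=O(|S|\ell^{d-1})=O(|S|/|X|).$$

The constants do not depend on $\ell$ or $S$. For small $c$ and $|S|\le c|X|$, it follows that

$$\operatorname{dist}(\Psi^*,V_S)\ge\langle f',\Psi^*\rangle/\|f'\|\ge\operatorname{dist}(\Psi^*,W_0)-\eta.$$

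For small $\eta$, (13) now gives the claimed inequality for $\Psi$.

*Realizing $\Psi$ as a cutting plane.* Perturb the coefficients of $\Psi$ to nonzero rationals. Label each point by the sign of its coefficient, and repeat it in proportion to the absolute value. The first cutting plane, $\frac1n\sum_iy_i\phi(x_i)$, is then a multiple of $\Psi$.

*Unbounded distortion for $\nu\ge1$.* We show that $\tau_0/\tau_1\to\infty$ as $h\to0$. The odd part of $\phi(b)$ gives

$$\tau_0^2\ge\int\sin^2(h\xi_d)\,p(\xi)\,d\xi\gtrsim\begin{cases}h^2\log(1/h)&\nu=1,\\h^2&\nu>1.\end{cases}$$

Fix an even $\psi$ with integral 1, and put $\psi_h=h^{1-d}\psi(\cdot/h)$. Approximating $\phi(b)$ by $\Lambda_0(\psi_h)+h\Lambda_0'(\psi_h)$ gives

$$\tau_1^2\le\int|G(h\xi)|^2p(\xi)\,d\xi,\qquad G(\omega)=e^{i\omega_d}-\hat\psi(\omega')(1+i\omega_d).$$

We have $|G(\omega)|\lesssim|\omega|^2$ for $|\omega|\le1$. Also $\int_{|\omega|>1}|G|^2|\omega|^{-2s}<\infty$, because $2s>\max(d,3)$. Therefore

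$$\tau_1^2\lesssim h^4\int_{|\xi|\le1/h}|\xi|^4p(\xi)\,d\xi+h^{2\nu}.$$

This is $O(h^2)$ for $\nu=1$ and $o(h^2)$ for $\nu>1$. □

## 7 Conclusions

Among Matérn kernels in dimension at least two, general basis vectors can always be exchanged for boundedly many training vectors, at every accuracy, exactly when $d=2$ and $\nu\le\frac12$. The Laplace kernel in the plane is the critical case, with exchange rate $e^{\Theta(1/\epsilon)}$. Beyond it, one general vector can fit a cutting plane better than any small constant fraction of the training points, so this advantage requires neither high dimension nor an analytic kernel.

These results concern cutting-plane residuals and prediction variances, and do not give lower bounds on test error. We have not determined the exact exponent for $\nu<\frac12$, the best dependence on $k$, or the rates on the line for Matérn kernels other than Laplace.
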